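# The Exact Price of Discrete Speed Limits in Multi-Commodity Dynamic Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-commodity Dynamic Traffic Assignment (DTA) problem on the Cell Transmission Model (CTM) has a tight convex relaxation when speed limits and metering rates range over a continuum. We ask whether tightness survives when they are drawn from a discrete menu but may be switched arbitrarily fast. It does not, and we determine the worst-case loss for every menu. Suppose that initial traffic must be cleared from a network with at most $\Delta$ cells leaving each junction. The worst ratio of optimal costs is exactly $\Delta+1$ for every finite menu, and exactly $(\Delta+1)(1-\beta^{1/(\Delta+1)})/(1-\beta)$ for the geometric menu of ratio $\beta$. Under constant inflows, every menu can keep the queues bounded from every unjammed state whenever the load is below half of capacity, and no finite menu guarantees more. If demands exceed supplies by at most a factor $\Lambda$, then $\Theta(\varepsilon^{-1}\log\Lambda)$ levels are necessary and sufficient for a relative loss of order $\varepsilon$.

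## I. Introduction

Optimal control of traffic networks is commonly posed as a Dynamic Traffic Assignment (DTA) problem on the Cell Transmission Model (CTM) [1]. Congestion makes this problem non-convex. Replacing the junction rules by demand and supply inequalities gives a convex program [2], whose solutions can be realized by speed limits, ramp metering, and routing [3]. Exact relaxations with prescribed routing appear in [3]–[5]. Recently, Sipione, Como, and Nilsson [6] proved tightness for the multi-commodity DTA (MC-DTA) problem.

The realization in [6] multiplies each demand by an arbitrary number in $[0,1]$, whereas signs and meters have few settings. Discretized actions are mentioned there as an implementation issue. One might expect fast switching to settle it, in view of the Filippov–Ważewski theorem [7] and of rounding results for mixed-integer control [8]. Such rounding has been applied to traffic lights [9], and the continuum limit of on/off signals is analyzed in [10]. However, switching recovers only the convex hull of the flows that the discrete settings generate. A congested junction is nonlinear in the controls, so this hull can be smaller than the feasible set of the convex program. To our knowledge, the resulting gap has not been quantified, even for one commodity.

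In this paper we compute it. To each menu we associate constants $\Gamma_1\le\Gamma_2\le\cdots$, defined by a finite-dimensional minimax problem. The worst-case cost ratio for clearing a network of out-degree $\Delta$ is exactly $\Gamma_\Delta$, and for one commodity it is exactly $\Gamma_1$ (Theorem 1). The controller that attains these bounds deliberately requests more flow than the downstream cells accept, and lets congestion scale the requests down. We then show that finite menus can reduce the throughput of a network by a factor two, but never by more (Theorem 2). Finally, we find the order of the number of levels needed for near-optimality (Theorem 3).

Several tools are borrowed. Lemma 1 is the standard chattering argument [7], [8]. Lemma 2 is the familiar structure of extreme assignments, as in [11], and Proposition 2(iii) uses the rounding of Shmoys and Tardos [12]. The unstable network of Section IV-B passes a backlog around a cycle, in the spirit of [13]. Logarithmic quantizers are known to be optimal in a different control problem [14].

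Section II presents the model and Section III proves the bounds. Section IV gives the examples that attain them.

**Notation.** We write $\mathbb R_+$ for the non-negative reals, $a_+=\max\{a,0\}$, and $\overline{\mathrm{co}}$ for the closed convex hull. We set $s/0=\infty$ for $s>0$.

## II. A Multi-Commodity CTM Network with Discrete Controls

### A. Network Model

We use the model of [6]. The network is a finite directed multigraph whose edges are *cells* and whose nodes are *junctions*. On-ramps come from the external world and off-ramps lead to it. All cells other than on-ramps form the *mainline*. At most $\Delta$ cells leave any junction.

Commodity $k$ may use a set $\mathcal E_k$ of cells, each of which lies on a path within $\mathcal E_k$ from an on-ramp to an off-ramp. A *stream* is a pair $m=(i,k)$ with $i\in\mathcal E_k$. Its *successors* are the cells of $\mathcal E_k$ that leave the head of $i$. An off-ramp stream has the external world as its only successor, with infinite supply.

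Stream $m$ has volume $x_m\ge0$ and demand $d_m(x_m)$. Mainline cell $j$ has supply $s_j(\sum_k w_j^{(k)}x_{(j,k)})$, with positive weights $w_j^{(k)}$. We abbreviate these by $d_m(x)$ and $s_j(x)$. The exogenous inflow $\lambda(t)\ge0$ is bounded, piecewise continuous, and supported on the on-ramps.

**Assumption 1.**

(i) Demands are Lipschitz, concave, non-decreasing, zero at $0$, and positive elsewhere.

(ii) Supplies are Lipschitz, non-negative, non-increasing, and concave where positive.

(iii) All supplies are positive at the initial state.

This covers the usual piecewise affine fundamental diagrams.

### B. Controlled FIFO Dynamics

A control value $u=(\alpha,R)$ assigns to each stream a factor $\alpha_m\in[0,1]$, representing a speed limit or metering rate, and a probability vector $(R_{mj})_j$ on its successors. The stream is *closed* if $\alpha_m=0$ and *open* if $\alpha_m=1$. The First-In-First-Out (FIFO) rule of [6] reads

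$$
D_j=\sum_m R_{mj}\alpha_md_m,\qquad
\gamma_i=\min\Big(\{1\}\cup\{s_j/D_j:\ R_{(i,k)j}>0\text{ for some }k\}\Big),
$$

$$
f_{mj}=\gamma_iR_{mj}\alpha_md_m\qquad\text{for }m=(i,k).\tag{1}
$$

Denote the flow vector (1) by $F(x,u)$. For any flow vector $f$, let $z_m=\sum_jf_{mj}$. Conservation of mass is

$$
\dot x=\lambda+Bf,\qquad (Bf)_{(j,k)}=\sum_if_{(i,k)j}-z_{(j,k)}.\tag{2}
$$

Every $F(x,u)$ belongs to the polytope

$$
P(x)=\Big\{f\ge0:\ z_m\le d_m(x)\ \ \forall m,\quad \sum_mf_{mj}\le s_j(x)\ \ \forall j\Big\}.
$$

A *relaxed trajectory* is a solution of (2) with measurable $f(t)\in P(x(t))$. As shown in [6], it is realized without congestion by $\alpha_m=z_m/d_m$ and $R_{mj}=f_{mj}/z_m$.

Along a relaxed trajectory, the weighted volume $\xi$ of cell $j$ satisfies $\dot\xi\le(\max_kw_j^{(k)})s_j(\xi)$. Since $s_j$ is Lipschitz, $\xi$ cannot reach a zero of $s_j$ in finite time. On a bounded time interval, all relaxed trajectories from a given state therefore stay in a compact set on which the supplies are positive. On that set $F$ is bounded and Lipschitz in $x$, uniformly in $u$, because $\min\{1,s/D\}=s/\max\{s,D\}$.

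### C. The Discretized MC-DTA Problem

**Definition 1.** A *menu* is a closed set $\mathcal L\subseteq[0,1]$ containing $0$ and $1$. Its elements are *levels*. An *$\mathcal L$-control* is a piecewise constant control with every $\alpha_m(t)\in\mathcal L$.

No minimum time between switches is imposed. Let the running cost $\varphi$ be a convex, differentiable, non-decreasing function of the volumes, with $\varphi(0)=0$.

**Problem 1 (Discretized MC-DTA).** Find the infimum $J_{\mathcal L}$ of $\int_0^T\varphi(x(t))\,dt$ over all $\mathcal L$-controls.

Let $J^*\le J_{\mathcal L}$ be the infimum over relaxed trajectories, which is the value of the convex program of [6]. The effect of fast switching is described by

$$
Q(x)=\overline{\mathrm{co}}\,\{F(x,u):\ \alpha_m\in\mathcal L\ \ \forall m\}\subseteq P(x).
$$

**Example 1.** Two streams with demands $1/2$ and $2$ enter a cell with supply $1$. The flow $(1/2,1/2)$ belongs to $P(x)$. The on/off menu $\{0,1\}$ generates only $(0,0)$, $(1/2,0)$, $(0,1)$, and $(1/5,4/5)$. All four satisfy $8z_1+3z_2\le4$, so switching cannot give both streams more than $4/11$.

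**Lemma 1.** *Let $\dot y=\lambda+Bg$ on $[0,T]$, with $g(t)\in Q(y(t))$. Then there are $\mathcal L$-controls whose states and cumulative flows, starting from $y(0)$, converge uniformly to $y(t)$ and $\int_0^tg$. The same holds if the routing values are restricted both in the controls and in the definition of $Q$.*

*Proof.* Divide $[0,T]$ into intervals of length $h$. Both $y$ and $F(\cdot,u)$ are Lipschitz. Hence the mean of $g$ over an interval starting at $t_0$ is within $O(h)$ of a finite convex combination $\sum_lc_lF(y(t_0),u_l)$. On this interval, apply each $u_l$ for time $c_lh$. The resulting control satisfies

$$
\sup_{t\le T}\Big\|\int_0^t\big(F(y,u)-g\big)\Big\|=O(h).
$$

Let $x$ be its trajectory and put $e(t)=\|\int_0^t(F(x,u)-g)\|$. Then $\|x-y\|\le\|B\|e$, so $e(t)\le O(h)+C\int_0^te$ with $C$ independent of $h$. Grönwall's inequality gives $e=O(h)$. ∎

## III. Tight Bounds on the Discretization Gap

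### A. The Constants of a Menu

For $a>0$, let $\lfloor a\rfloor$ be the largest level not exceeding $a$. For $a\le1$, let $\lceil a\rceil$ be the smallest level not below $a$. Define

$$
\psi(a)=\frac{\lfloor a\rfloor}{a},\qquad \beta=\inf_{0<a\le1}\psi(a).
$$

Finite menus have $\beta=0$. The *geometric menu* $\{0\}\cup\{1,\beta,\beta^2,\dots\}$ has parameter $\beta$. Only $\mathcal L=[0,1]$ has $\beta=1$.

**Definition 2.** For $n\ge1$, let

$$
\frac1{\Gamma_n}=\inf_{\theta,p}\ \sup_{\omega\ge1}\ \sum_{r=0}^np_r\,\psi(\omega\theta_r),\tag{3}
$$

where $\theta_0=1$, $\theta_1,\dots,\theta_n\in(0,1]$, and $p$ is a probability vector.

Clearly $1\le\Gamma_n\le\Gamma_{n+1}$, and $\Gamma_n=1$ for $\mathcal L=[0,1]$.

**Proposition 1.** *If $\beta<1$, then*

$$
\Gamma_n\le\frac{(n+1)\big(1-\beta^{1/(n+1)}\big)}{1-\beta}.\tag{4}
$$

*Equality holds for finite menus, for geometric menus, and for every menu when $n=1$. In particular, $\Gamma_n=n+1$ for finite menus, and $\Gamma_1=2/(1+\sqrt\beta)$ for all menus.*

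*Proof.* Fix $\theta$ and $p$, and put $g_r=\theta_r/\lceil\theta_r\rceil$. The definition of $\beta$ gives $\lfloor\theta_r\rfloor\ge\beta\lceil\theta_r\rceil$. After reordering,

$$
1=g_0\ge\dots\ge g_n\ge g_{n+1}:=\beta.
$$

If $l\ge r$, then $\theta_r/g_l\ge\lceil\theta_r\rceil$, so $\psi(\theta_r/g_l)\ge g_l/g_r$. If $l<r$, then $\lfloor\theta_r/g_l\rfloor\ge\lfloor\theta_r\rfloor$, so $\psi(\theta_r/g_l)\ge\beta g_l/g_r$.

Take the weights $c_l=1-g_{l+1}/g_l\ge0$. For every $r$, telescoping yields

$$
\sum_{l=0}^nc_l\,\psi(\theta_r/g_l)\ge\frac{(g_r-\beta)+\beta(1-g_r)}{g_r}=1-\beta.
$$

The ratios $g_{l+1}/g_l$ have product $\beta$, so the AM–GM inequality gives $\sum_lc_l\le(n+1)(1-\beta^{1/(n+1)})$. Averaging over $r$ with weights $p_r$ shows that one of the choices $\omega=1/g_l$ establishes (4).

For the equality cases, take $p$ uniform.

*Finite menus.* Let $\underline\alpha$ be the least positive level, and set $\theta_r=(\underline\alpha\delta)^r$ with $0<\delta<1$. Given $\omega$, let $r$ be the last index with $\omega\theta_r\ge\underline\alpha$. Later indices have $\psi=0$. Earlier indices $l$ have $\omega\theta_l\ge1/\delta$, hence $\psi\le\delta$. Thus $1/\Gamma_n\le(1+n\delta)/(n+1)$, and we let $\delta\to0$.

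*Geometric menus.* Set $\theta_r=\beta^{r/(n+1)}$. We have $\psi(a)\le\beta^\phi$, where $\phi$ is the fractional part of $\log_{1/\beta}a$. For the numbers $\omega\theta_r$, these fractional parts are equally spaced modulo one. Therefore $\sum_r\psi(\omega\theta_r)\le\sum_{l=0}^n\beta^{l/(n+1)}$, which gives equality in (4).

*The case $n=1$.* Suppose that $(a,b)$ contains no level, where $0<a<b\le1$, and set $\theta_1=\sqrt{ab}$. If $\omega\theta_1<b$, then $\psi(\omega\theta_1)\le\sqrt{a/b}$. Otherwise $\psi(\omega)=1/\omega\le\sqrt{a/b}$. Hence

$$
\psi(\omega)+\psi(\omega\theta_1)\le1+\sqrt{a/b}\qquad\text{for all }\omega\ge1.\tag{5}
$$

Such intervals exist with $a/b$ arbitrarily close to $\beta$. ∎

### B. Flows at a Junction

The controls of the streams entering a junction affect only the flows through that junction. Thus $P(x)$ and $Q(x)$ are products, with one factor for each junction and the factor $[0,d_m]$ for each off-ramp stream.

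Call $m$ *fractional* in $f\in P(x)$ if $0<z_m<d_m$. The *support graph* of $f$ is the bipartite graph that joins stream $m$ to mainline cell $j$ when $f_{mj}>0$.

**Lemma 2.** *At an extreme point of $P(x)$, no off-ramp stream is fractional, and each component of the support graph has at most one fractional stream. In particular, at most $\Delta$ fractional streams enter each junction.*

*Proof.* The first claim follows from the product structure. Suppose that a path joins two fractional streams. Alternately add and subtract a small number along its edges. This preserves every cell inflow and every outflow except those of the two endpoints. Both signs of the perturbation are feasible, which contradicts extremality. Distinct fractional streams therefore use disjoint nonempty sets of successors. ∎

The next lemma contains the main construction. We inflate the desired control factors by a common number, round them down to the menu, and let the FIFO rule remove the excess.

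**Lemma 3.** *If at most $n$ streams entering each junction are fractional in $f\in P(x)$, then $f/\Gamma_n\in Q(x)$.*

*Proof.* Fix a junction. By separation, it suffices to show that every vector $\pi$ satisfies

$$
\sup_u\langle\pi,F(x,u)\rangle\ge\langle\pi,f\rangle/\Gamma_n.
$$

Let $p_m=\sum_j\pi_{mj}f_{mj}$, and close the streams with $p_m\le0$. For the others, given $\omega\ge1$, set

$$
\theta_m=z_m/d_m,\qquad R_{mj}=f_{mj}/z_m,\qquad \alpha_m=\lfloor\omega\theta_m\rfloor.
$$

Then $D_j\le\omega\sum_mf_{mj}\le\omega s_j$ for every $j$, so every $\gamma_i\ge1/\omega$. The flows of stream $m$ equal $(\gamma_i\alpha_m/\theta_m)f_{mj}$. Consequently

$$
\langle\pi,F(x,u)\rangle\ge\sum_{m:\,p_m>0}p_m\,\psi(\omega\theta_m).
$$

Group the streams with $\theta_m=1$ into one term. At most $n$ other terms remain. By (3), the supremum over $\omega$ is at least $\sum_m(p_m)_+/\Gamma_n\ge\langle\pi,f\rangle/\Gamma_n$. ∎

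**Proposition 2.** *At every state with positive supplies:*

(i) *$P(x)\subseteq\Gamma_\Delta\,Q(x)$;*

(ii) *with one commodity, $P(x)\subseteq\Gamma_1\,Q(x)$;*

(iii) *$P(x)\subseteq(\Delta+1)\,Q(x)$ even if all entries of both $\alpha$ and $R$ are restricted to $\{0,1\}$.*

*Proof.* (i) Apply Lemmas 2 and 3 to the extreme points of $P(x)$.

(ii) Repeat the proof of Lemma 3 at an extreme point. A stream that is not closed is alone in its cell and is routed within its component of the support graph. Its factor $\gamma_i$ thus depends only on that component. We may therefore choose $\omega$ separately for each component, with $n=1$.

(iii) Fix a junction, a feasible flow $f$, and a vector $\pi$. Let $h\ge0$ be the maximum of $\langle\pi,F(x,u)\rangle$ over binary controls. We must show that $\langle\pi,f\rangle\le(\Delta+1)h$. Opening only stream $m$ and routing it to $j$ gives

$$
\pi_{mj}\min\{d_m,s_j\}\le h.\tag{6}
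$$

Call $(m,j)$ *large* if $d_m>s_j$, and let $a_js_j$ be the flow that large pairs carry into $j$. By (6), these pairs contribute at most $a_jh$ to $\langle\pi,f\rangle$.

For the other pairs with $f_{mj}>0$, put $y_{mj}=f_{mj}/d_m$ and round as in [12]. For each $j$, order the streams by non-increasing demand and pour their amounts $y_{mj}$ into successive slots of size one. This defines a fractional matching between streams and slots, which is the mean of a random matching. Open each matched stream, route it to the cell of its slot, and close the rest.

A stream in slot $l+1$ has demand at most the weighted mean demand in the full slot $l$. So all slots of $j$ except the first together request at most $\sum_my_{mj}d_m\le(1-a_j)s_j$. Moreover, $\mathbb E D_j=\sum_my_{mj}d_m$. By Markov's inequality, $D_j>s_j$ has probability at most $1-a_j$.

When $D_j>s_j$, close the stream in the first slot of $j$. By (6), this loses at most $h$. No congestion remains after these closures, so taking expectations gives

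$$
h\ge\langle\pi,f\rangle-\sum_ja_jh-\sum_j(1-a_j)h\ge\langle\pi,f\rangle-\Delta h.\qquad∎
$$

### C. The Loss in Cost

**Theorem 1.** *Let $\mathcal L$ be any menu. Set $\Gamma=\Gamma_\Delta$ in general, and $\Gamma=\Gamma_1$ for single-commodity networks.*

(i) *Let $(x,f)$ be a relaxed trajectory on $[0,T]$. With the same initial state and inflow, $\mathcal L$-controls approximate the cumulative flows $\int_0^{t/\Gamma}f$ arbitrarily well, uniformly for $t\in[0,\Gamma T]$.*

(ii) *If $\lambda=0$, then $J_{\mathcal L}\le\Gamma J^*$.*

(iii) *For every menu and every $\Delta$, neither value of $\Gamma$ in (ii) can be decreased, even for one junction and a linear cost.*

*Parts (i) and (ii) also hold with $\Gamma=\Delta+1$ when both $\alpha$ and $R$ are binary.*

*Proof.* Define

$$
g(t)=\frac{f(t/\Gamma)}{\Gamma},\qquad y(t)=x(t/\Gamma)+\int_{t/\Gamma}^t\lambda.
$$

Then $\dot y=\lambda+Bg$. The state $y(t)$ differs from $x(t/\Gamma)$ only by larger on-ramp volumes, so $f(t/\Gamma)\in P(y(t))$. Proposition 2 gives $g(t)\in Q(y(t))$, and Lemma 1 proves (i).

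If $\lambda=0$, then continuity and non-negativity of $\varphi$ give

$$
J_{\mathcal L}\le\int_0^T\varphi(x(t/\Gamma))\,dt\le\Gamma\int_0^T\varphi(x(t))\,dt,
$$

which proves (ii). Part (iii) is proved in Section IV-A. ∎

Thus all finite menus have the same worst case as on/off control. For the menu $\{0,1,\frac12,\frac14,\dots\}$, in contrast, the factor is about $1.17$ when $\Delta=1$ and increases to $2\ln2\approx1.39$ as $\Delta\to\infty$.

The growth with $\Delta$ comes from the FIFO coupling between commodities. If $\gamma_i$ were computed separately for each commodity, the proof of Proposition 2(ii) would give the factor $\Gamma_1$ for all networks.

### D. The Loss in Throughput

Call a constant inflow *sustainable* if it admits a relaxed trajectory that is bounded on $[0,\infty)$.

**Theorem 2.**

(i) *Suppose that $\rho\lambda$ is sustainable for some $\rho>\Gamma_1$. Then, from every initial state satisfying Assumption 1, some $\mathcal L$-control with finitely many switches keeps the trajectory with inflow $\lambda$ bounded. In particular, $\rho>2$ suffices for every menu and network.*

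(ii) *For every finite menu and every $\rho\in(1,2)$, there are a six-cell network, an inflow $\lambda$ with $\rho\lambda$ sustainable, and an initial state from which the total volume grows linearly under every $\mathcal L$-control.*

*Proof.* Part (ii) is proved in Section IV-B. For (i), we drain the queues one at a time, so that only one stream is ever fractional.

*Step 1: invariant sets.* Let $(\bar x,\rho\bar f)$ be a limit point of the time averages of a bounded relaxed trajectory with inflow $\rho\lambda$. Boundedness gives $\lambda+B\bar f=0$, and Jensen's inequality gives $\rho\bar f\in P(\bar x)$.

Call $m$ *active* if $\bar z_m>0$. Set $\bar R_{mj}=\bar f_{mj}/\bar z_m$ on active streams and choose $\bar R$ arbitrarily elsewhere. Active streams feed only active streams, and $\bar z_m=\lambda_m$ on on-ramps.

For $0<c\le\rho$, let $\xi_m(c)$ be the least volume at which $d_m=c\bar z_m$. Then $\xi(c)\le\bar x$. For active $m$, the function $\xi_m$ is positive and strictly increasing.

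Fix $\Gamma_1<a<b<\rho$. For $c\in\{a,b\}$, let $\mathcal X_c$ consist of the states whose mainline volumes are at most $\xi_m(c)$ on active streams and at most $\delta$ on the others. Since $s_j(\xi(b))\ge\rho\sum_m\bar f_{mj}$, we can choose $\delta>0$ so that

$$
s_j(x)\ge b\sum_m\bar f_{mj}\qquad\text{for all }j\text{ and all }x\in\mathcal X_b.\tag{7}
$$

Use routing $\bar R$, close the inactive streams, and open the active mainline streams. Suppose that each on-ramp stream requests $\alpha_md_m\le c\lambda_m$. By (7), there is no congestion on $\mathcal X_c$. An active mainline stream at volume $\xi_m(c)$ has outflow $c\bar z_m$ and inflow at most $c\bar z_m$, while inactive volumes are constant. Hence $\mathcal X_c$ is invariant.

*Step 2: emptying the mainline.* Close the on-ramps, and let $X$ be the initial mainline volume. By concavity, there is $\nu>0$ with $d_m(\xi)\ge\nu\xi$ on $[0,X]$ for all $m$. Assign to the initial content of each mainline stream a simple admissible path to an off-ramp. Let this content leave its first cell at rate $\epsilon\le\nu$ times its volume there, and each later cell at rate $\nu$ times its volume there.

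The sum of these flows satisfies the demand constraints. By induction along the paths, each cell inflow is at most $\epsilon X$, and no volume exceeds its initial value by more than $\epsilon X/\nu$. For small $\epsilon$, the supply constraints hold as well. The mainline volume tends to zero. By Theorem 1(i), an $\mathcal L$-control therefore reaches $\mathcal X_a$ in finite time, with inactive mainline volumes below $\delta/2$.

*Step 3: draining the on-ramps.* From this state, construct a relaxed trajectory $(x,f)$ with the auxiliary inflow $\Gamma_1\lambda$. Control the mainline as in Step 1. Process the active on-ramp streams in turn, keeping the unprocessed ones closed.

While the current stream has volume above $\xi_m(a)$, meter its outflow to $a\lambda_m$. Its volume then falls at rate $(a-\Gamma_1)\lambda_m>0$. Once the volume is at most $\xi_m(a)$, open the stream permanently, which preserves this bound. The state stays in $\mathcal X_a$, and after finite time all active volumes are at most $\xi_m(a)$.

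At most one stream is fractional at any time, so Lemma 3 gives $f/\Gamma_1\in Q(x)$. The slowed trajectory $x(t/\Gamma_1)$ has inflow $\lambda$ and satisfies the hypothesis of Lemma 1. Tracking it closely enough, an $\mathcal L$-control reaches $\mathcal X_b$ with all active on-ramp volumes at most $\xi_m(b)$.

*Step 4: constant control.* Open all active streams, close the others, and use $\bar R$. Since $b>1$, the on-ramp bounds persist, and by Step 1 so do the mainline bounds. The trajectory is bounded. ∎

Part (i) with $\mathcal L=[0,1]$ shows that unrestricted controls keep the network of part (ii) bounded. With total volume as the cost, that network has $J^*=O(T)$ and $J_{\mathcal L}=\Omega(T^2)$. The hypothesis $\lambda=0$ in Theorem 1(ii) therefore cannot be dropped.

### E. The Number of Levels

For a fine menu, the worst instances have demands far above supplies. We now quantify this. A trajectory has *overload at most $\Lambda$* if $d_m\le\Lambda s_j$ along it for every stream $m$ and successor $j$.

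**Theorem 3.** *Let $\Lambda\ge2$ and $0<\varepsilon\le1/8$. There is a menu with $O(\varepsilon^{-1}\log\Lambda)$ levels such that, on every network with $\lambda=0$,*

$$
J_{\mathcal L}\le\frac{J}{1-2\varepsilon}
$$

*whenever $J$ is the cost of a relaxed trajectory with overload at most $\Lambda$. Every menu with this property has $\Omega(\varepsilon^{-1}\log\Lambda)$ levels.*

*Proof.* Take as levels the multiples of $\varepsilon/\Lambda$ in $[0,1/\Lambda]$, the numbers $(1+\varepsilon)^l/\Lambda$ in $[1/\Lambda,1]$, and $1$. Then $\theta-\lfloor\theta\rfloor\le\varepsilon\theta+\varepsilon/\Lambda$ on $(0,1]$.

Fix a state $x$ of the trajectory and a vector $\pi$. Let $f$ be an extreme maximizer of $\langle\pi,\cdot\rangle$ on $P(x)$, with value $h$. Define $p_m$, $\theta_m$, and $R$ as in Lemma 3. Optimality implies $p_m\ge0$. The choice $\alpha_m=\lfloor\theta_m\rfloor$ causes no congestion and loses at most

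$$
\varepsilon h+\varepsilon\sum_{m\text{ fractional}}\frac{p_m}{\Lambda\theta_m}.
$$

The last sum is the value of the flow in which each fractional stream sends $d_m/\Lambda$ according to its routing and all other streams send nothing. By Lemma 2, the fractional streams use disjoint successors, so the overload bound makes this flow feasible. The sum is therefore at most $h$. Thus $(1-2\varepsilon)P(x)\subseteq Q(x)$, and we conclude as in Theorem 1.

Conversely, a menu with $L$ levels leaves an interval $(a,b)\subseteq[1/\Lambda,1]$ with no level and with $b/a\ge\Lambda^{1/L}$. Use the merge of Section IV-A with $\theta_1=\sqrt{ab}$ and $p=(1/2,1/2)$. Its overload is at most $\Lambda$. By (5) and (8) below, the stated property forces $1-2\varepsilon\le(1+\Lambda^{-1/(2L)})/2$, that is,

$$
L\ge\frac{\ln\Lambda}{-2\ln(1-4\varepsilon)}.\qquad∎
$$

## IV. Examples

### A. A Junction Attaining the Cost Bound

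Let $n=\Delta$. Fix $\theta$ and $p$ as in (3), and put

$$
v=\sup_{\omega\ge1}\sum_rp_r\psi(\omega\theta_r)>0,\qquad T=1/v.
$$

One on-ramp feeds $n$ off-ramps, each with constant supply $1$. Commodity $r\in\{1,\dots,n\}$ uses off-ramp $r$, and commodity $0$ uses off-ramp $1$.

For small $\eta>0$, set $c_0=\eta$ and $c_r=1$ for $r\ge1$. Let $x_r$ be the on-ramp volume of commodity $r$, with $x_r(0)=c_r$. Choose its demand continuously differentiable, concave, and equal to $c_r/\theta_r$ for $x_r\ge\eta c_r$. The off-ramps start empty and have demands $\xi\mapsto\xi/\eta$. Take $\lambda=0$ and $\varphi(x)=\sum_rp_rx_r/c_r$.

It is feasible in the relaxation to send every commodity at rate $c_r/(1+\eta)$ until its volume reaches $\eta c_r$. Hence $J^*\le(1+\eta)/2+\eta T$.

Now consider any $\mathcal L$-control, and let $1/\omega(t)$ be the FIFO factor of the on-ramp. While $x_r\ge\eta c_r$,

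$$
\frac{z_r}{c_r}=\frac{\alpha_r}{\omega\theta_r}\le1.
$$

The inequality follows from the supply constraint for $r\ge1$, and from $\theta_0=1$ for $r=0$. Since $\alpha_r$ is a level, it gives $\alpha_r\le\lfloor\omega\theta_r\rfloor$, and so $z_r/c_r\le\psi(\omega\theta_r)$.

It follows that $\sum_rp_r(x_r/c_r-\eta)_+$ decreases at rate at most $v$. Thus $\varphi(x(t))\ge(1-\eta-vt)_+$ and $J_{\mathcal L}\ge(1-\eta)^2/(2v)$. We obtain

$$
\liminf_{\eta\to0}\frac{J_{\mathcal L}}{J^*}\ge\frac1v.\tag{8}
$$

By (3), $1/v$ can be made arbitrarily close to $\Gamma_\Delta$.

For one commodity, take $n=1$ and place streams $0$ and $1$ on two on-ramps that merge into the off-ramp. Their FIFO factors coincide, so (8) still holds and the ratio approaches $\Gamma_1$. This proves Theorem 1(iii).

Little changes for unweighted total travel time. For $\Delta\ge2$, take $n=\Delta-1$, $c_0=1$, and $p$ uniform, and give commodity $0$ its own off-ramp. Off-ramp volumes stay below $\eta$, so the same calculation applies. For every finite menu, the worst ratio for this cost therefore lies between $\Delta$ and $\Delta+1$.

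### B. A Network Losing Half of Its Capacity

Fix a finite menu with least positive level $\underline\alpha$, and fix $\rho\in(1,2)$. Choose $\ell\in(1/2,1/\rho)$, and then positive $M$, $\eta$, and $V$ such that

$$
\kappa:=2\ell-1-1/M>0,\qquad \rho\ell(1+\eta)(1+1/V)\le1.\tag{9}
$$

There are two junctions. Junction $r\in\{1,2\}$ has an on-ramp $o_r$, an off-ramp $e_r$, and a connector $c_r$ leading to the other junction. There are four commodities:

- $A_r$ uses $o_r,c_r,e_{3-r}$ and has inflow $\eta\ell$;
- $H_r$ uses $o_r,e_r$ and has inflow $\ell$.

All weights equal one. Supplies are $(\eta-\xi)_+$ on connectors and $(1-\xi)_+$ on off-ramps. Demands are $\min\{V\xi,q\}$, with $q=\eta$ on connectors and $q=1$ on off-ramps. On the on-ramps, $q$ equals

$$
q_H=M/\underline\alpha\quad\text{for }H_r,\qquad q_A=\eta Mq_H/\underline\alpha\quad\text{for }A_r.
$$

For inflow $\rho\lambda$, give each stream a volume equal to its commodity's inflow divided by $V$. By (9), this is an uncongested equilibrium, so $\rho\lambda$ is sustainable.

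Now use inflow $\lambda$ and any $\mathcal L$-control. Measure the volumes and flows of $A_1$ and $A_2$ in units of $\eta$. Let $y_1,\dots,y_4$ be the on-ramp queues of $A_1,H_1,A_2,H_2$, with indices modulo four. Then $\dot y_r=\ell-\zeta_r$, where the outflows satisfy $\zeta_r\le1$. Choose $Y$ so that the demand of queue $r$ is saturated whenever $y_r\ge Y$.

We claim that if $y_r\ge Y$ throughout $[t_0,t]$, then

$$
y_r(t)+y_{r+1}(t)\ge y_r(t_0)-1+\kappa(t-t_0).\tag{10}
$$

*Case $r=1$.* If $A_1$ is closed at $o_1$, then $\zeta_1=0$. Otherwise $\gamma_{o_1}\le\eta/(\underline\alpha q_A)=1/(Mq_H)$, so $\zeta_2\le1/M$. In both cases $\zeta_1+\zeta_2\le1+1/M$, and integration gives (10).

*Case $r=2$.* Let $\zeta'\le1$ be the normalized outflow of $c_2$ into $e_1$. If $H_1$ is closed at $o_1$, then $\zeta_2=0$. Otherwise $D_{e_1}\ge M$, so $\zeta'\le1/M$. Hence $\zeta_2+\zeta'\le1+1/M$. The connector holds at most one normalized unit, so $\int_{t_0}^t\zeta_3\le1+\int_{t_0}^t\zeta'$. This gives (10).

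The other two cases are symmetric.

Start with an empty mainline and $y_1(0)=N:=Y+2(Y+1)/\kappa$. Suppose that $y_r(t_0)\ge N+\kappa t_0/2$, as is true initially. Let $t_1\le\infty$ be the first later time at which $y_r=Y$. By (10),

$$
y_1(t)+\dots+y_4(t)\ge N-1+\kappa t/2\tag{11}
$$

on $[t_0,t_1)$. If $t_1$ is finite, then $\dot y_r\ge-1$ gives $t_1-t_0\ge2(Y+1)/\kappa$. Applying (10) at $t_1$ yields

$$
y_{r+1}(t_1)\ge N+\frac{\kappa t_0}{2}-(Y+1)+\kappa(t_1-t_0)\ge N+\frac{\kappa t_1}{2}.
$$

The argument now restarts with the next queue. The successive intervals have lengths bounded below, so (11) holds for all $t\ge0$. This proves Theorem 2(ii).

### C. A Merge at Which Tightness Is Hard to Decide

**Proposition 3.** *For the on/off menu, deciding whether $J_{\mathcal L}=J^*$ is NP-hard, even with one commodity and one junction.*

*Proof.* Take a Subset Sum instance with positive integers $q_1,\dots,q_n$ and positive integer target $b\le\sum_rq_r$. Set $q_0=1$. On-ramps $0,\dots,n$, with demands $\min\{\xi,q_r\}$ and initial volumes $2q_r$, feed one off-ramp of constant supply $b+1$. Let $\lambda=0$, $T=1$, and $\varphi=x_0+\sum_{r=0}^nx_r$.

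All on-ramp demands remain saturated. The running cost decreases at rate $z_0+\sum_{r=0}^nz_r\le b+2$, and the relaxation attains this rate. An on/off setting attains it exactly when ramp $0$ is open, there is no congestion, and the other open ramps have demands summing to $b$. There are finitely many settings, so $J_{\mathcal L}=J^*$ if and only if such a subset exists. ∎

## V. Conclusions

The convex MC-DTA relaxation ceases to be tight when speed limits are discrete, however fast they are switched. We determined its worst-case gap for clearing a network under every menu, the worst-case throughput loss of finite menus, and the order of the number of levels needed under bounded overload. Two constants remain open: the worst ratio for unweighted total travel time, which lies in $[\Delta,\Delta+1]$ for finite menus, and the throughput threshold of geometric menus, which is at most $2/(1+\sqrt\beta)$.
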